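# Balanced Cross-Validation Folds for Two-Way Truncated Regression with Correlated, Tail-Independent Predictors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In two-way truncated linear regression, every predictor is cut at unknown thresholds and the penalty counts the observations beyond them. Cross-validation therefore calls for folds that share every possible segment of every predictor evenly. For worst-case data with three or more predictors, an imbalance of order $\log n$ observations is unavoidable. This article removes the logarithm for random designs, with a polynomial-time algorithm. Fix the number of predictors $p$ and the number of folds $K$. Suppose the rows are iid, have a density locally bounded away from zero and infinity, and satisfy a pairwise tail-independence condition with a polynomial rate. With probability tending to one, the algorithm gives every fold its share of every segment up to a constant that does not depend on $n$. All nonsingular Gaussian designs qualify, and for them the constant is polynomial in $p$, $K$ and the reciprocal of the smallest eigenvalue of the correlation matrix. The tail condition cannot be dropped: for multivariate $t$ predictors with $p\ge3$, no method achieves a fixed bound with probability tending to one.

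**KEYWORDS:** Covariate balance; Cross-validation; Discrepancy of permutations; Tail dependence; Thresholds

## 1. Introduction

Cross-validation is the usual way to tune a penalized regression, and it relies on each fold resembling the full sample. Threshold models make this requirement demanding. In the two-way truncated linear regression (TWT-LR) of Teng and Zhang (2022), each predictor is cut into segments at its own unknown thresholds, which may lie far in the tails. Their extremely thresholding penalty (ETP) counts the observations in these segments. They point out in their Section 4.2 that a threshold can be missed when a segment is spread unevenly over the folds. Because different predictors segment the sample differently, they regard an even division as difficult and use random folds. We ask whether an even division can be computed for all predictors and all thresholds at once.

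Several methods improve on random splitting. Rerandomization (Morgan and Rubin 2012) and the Gram–Schmidt walk design (Harshaw et al. 2024) balance the means of a given list of covariates. SPlit (Joseph and Vakayil 2022) targets the energy distance between a subsample and the full sample. These methods do not guarantee a bounded count error on every segment.

Each predictor orders the observations, so the question belongs to the discrepancy theory of permutations. Two orderings can always be split into two folds with bounded imbalance, and Beck conjectured the same for three; see Spencer (1987). Bohus (1990) gave an efficient algorithm with imbalance $O(p\log n)$, and Spencer, Srinivasan, and Tetali (2001) improved the bound to $O(\sqrt p\log n)$. Newman, Neiman, and Nikolov (2012) disproved the conjecture with three orderings that force imbalance $\Omega(\log n)$; see also Franks (2018). For random points arriving online, Bansal et al. (2020) obtained polylogarithmic bounds. Bansal and Nikolov (2026, sec. 2.3) give a recent account. For correlated random predictors, the best published guarantee we know is still of order $\log n$.

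This article makes three contributions, all for fixed $p$ and $K$. (a) Under Assumption 1 below, a randomized polynomial-time algorithm achieves bounded imbalance with probability tending to one. It allows dependent predictors and any number of folds. (b) For nonsingular Gaussian designs, the bound is polynomial in $p$, $K$ and the reciprocal of the smallest eigenvalue of the correlation matrix. (c) For multivariate $t$ designs with $p\ge3$, no fixed bound holds with probability tending to one, even for the best split.

Bohus's algorithm runs for about $\log n$ rounds, and each round can add error everywhere. Our algorithm also has about $\log n$ rounds. After a preliminary stage, however, the errors of different rounds lie in disjoint ranges of predictor values, so they do not accumulate. The construction borrows the absorbing method (Rödl, Ruciński, and Szemerédi 2006) in its iterative form (see Barber et al. 2020), and the peeling arguments and shrinking cascades of expander codes (Sipser and Spielman 1996; Spielman 1996). The preliminary split uses the rounding theorem of Bansal (2019).

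Section 2 specifies the problem. Section 3 gives the construction and its theory, Section 4 treats examples, and Section 5 concludes. The proofs are in Appendix A.

## 2. Problem Specification

### 2.1. Segments and Imbalance

Let $X_i=(X_{i1},\dots,X_{ip})'$, $i=1,\dots,n$, be the rows of the design, and let $p,K\ge2$. A *segment* on axis $j$ is a set $S=\{i:X_{ij}\in J\}$, where $J$ is any bounded or unbounded interval. A *split* is a map $\chi:\{1,\dots,n\}\to\{1,\dots,K\}$, with folds $F_a=\chi^{-1}(a)$. Its *imbalance* is

$$\Delta(\chi)=\max_{S}\ \max_{a}\ \Big|\,|S\cap F_a|-|S|/K\,\Big|,\tag{2.1}$$

where $S$ ranges over the segments on all axes. A uniformly random split has imbalance of order $\sqrt n$.

Every segment with more than $K\Delta(\chi)$ rows meets every fold. The imbalance also controls the ETP, which is built from

$$W_{ij}(c_j)=I(X_{ij}<c_{j,1})+I(X_{ij}>c_{j,2})+I(X_{ij}<c_{j,3}).$$

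Indeed, for every fold and every choice of thresholds,

$$\Big|\sum_{i\in F_a}\sum_{j=1}^pW_{ij}(c_j)-\frac1K\sum_{i=1}^n\sum_{j=1}^pW_{ij}(c_j)\Big|\le3p\,\Delta(\chi).\tag{2.2}$$

### 2.2. Containers and Balances

The algorithm starts from a split $\chi_0$ and moves some rows to other folds, each row at most once. It records errors in two kinds of *containers* on each axis.

- The *blocks* partition the rows into sets of $b$ consecutive ranks, where $K$ divides $b$ and $b$ divides $n$.
- The *slots* are disjoint intervals of the real line.

Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$, and let $\mathbf 1$ be their sum. Each container has a *balance*, an integer vector whose entries sum to zero. Initially it is $\sum_{i\in B}(e_{\chi_0(i)}-\mathbf 1/K)$ for a block $B$, and zero for a slot.

When row $i$ moves from fold $a$ to fold $a'$, we *charge* the vector $e_{a'}-e_a$ to exactly one container on each axis $j$, by adding it to that container's balance. The container is either the block containing $i$ or a slot containing $X_{ij}$. Two facts follow for the current split $\chi$.

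**(F1)** On every axis, the balances add up to the same vector, $\sum_i(e_{\chi(i)}-\mathbf 1/K)$.

**(F2)** For a segment $S$, the sum $\sum_{i\in S}(e_{\chi(i)}-\mathbf 1/K)$ consists of the initial terms and the charges of its rows. If all balances are zero, only containers that $S$ covers partially contribute. These are at most two blocks and two slots.

A *token* is one of the vectors $\pm(e_a-e_K)$ with $a<K$. A balance $v$ is a sum of $\sum_{a<K}|v_a|$ tokens.

## 3. Construction and Asymptotic Theory

### 3.1. Construction

The tuning constants are $R\ge1$, $h\in(0,1]$ and an integer $L$ divisible by $K$. None depends on $n$. Put

$$b=L^{2p+4},\qquad s=\lceil\log_2b\rceil+1,\qquad d=4p(s+2),\qquad \kappa=\frac1{4K},\qquad \zeta=\frac{5K^2d}{b}.$$

We set aside the last few rows, fewer than $b$, and assume that $b$ divides $n$. These rows return in Step 6.

Let $M_1$ be the largest power of two not exceeding $nL^{-2p-2}$, and let $M_{k+1}=M_k/2$. Let $k^*$ be the last $k$ with $M_k\ge\log n$. Define the disjoint sets

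$$I_0=[-R,R]\setminus(0,h],\qquad I_k=\Big(\frac h{k+1},\frac hk\Big],\quad1\le k\le k^*.$$

On each axis, cut $I_k$, $k\ge1$, into $2M_k$ equal intervals, called *level-$k$ cells*.

**Step 1 (slots and connectors).** On each axis, the level-$k^*$ slots are the first $M_{k^*}$ cells of that level. Now take $k=k^*-1,\dots,0$ in turn. Row $i$ is a *level-$k$ connector on axis $j$* if $X_{ij}\in I_k$ and each of its other coordinates lies in a level-$(k+1)$ slot of the corresponding axis. These $p-1$ slots are its *targets*.

For $k\ge1$, the level-$k$ slots on axis $j$ are the first $M_k$ cells that contain the $j$th coordinates of at least $L$ such connectors. The $L$ connectors with the smallest indices form the slot's *group*. For $k=0$, each block on axis $j$ that contains at least $L$ such connectors receives a group in the same way. All groups are disjoint.

**Step 2 (exceptional blocks).** Let $\mathcal E$ consist of the blocks without a group. While some other block has more than $\kappa b$ rows in $\bigcup\mathcal E$, add it to $\mathcal E$.

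Next, repeatedly remove from a copy of $\mathcal E$ a block that shares at most $\kappa b$ rows with the union of the other remaining blocks. List the blocks in reverse order of removal as $B_1,B_2,\dots$. Define

$$Q_{B_l}=B_l\cap(B_1\cup\dots\cup B_{l-1}),\qquad Q_B=B\cap\bigcup\mathcal E\quad\text{for }B\notin\mathcal E.$$

Then $|Q_B|\le\kappa b$ for every block.

**Step 3 (preliminary split).** Halve each block repeatedly by rank, as evenly as possible, down to single rows. Call all resulting sets, including the block itself, *pieces*. Let $\mathcal F$ consist of the pieces, the sets $Q_B$ and the groups. Each row lies in at most $ps+p+1\le d/4$ members of $\mathcal F$.

Give each row a label consisting of a fold and a status, *marked* or *unmarked*. Each marked label $u$ has weight $w_u=\zeta/K$, and each unmarked label has weight $w_u=(1-\zeta)/K$. Use Lemma 1 below to choose the labels so that

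$$\Big|\#\{i\in A:\ i\text{ has label }u\}-w_u|A|\Big|\le d\qquad\text{for all }A\in\mathcal F\text{ and all }u.\tag{3.1}$$

The folds in these labels define $\chi_0$.

**Step 4 (clearing exceptional blocks).** For $l=1,2,\dots$, move marked rows of $B_l\setminus Q_{B_l}$ so that the balance of $B_l$ becomes zero. Charge these moves to blocks on all axes.

**Step 5 (clearing the remaining balances).** Write the balances of the other blocks as tokens. We use the following *transfer* operation on a family of containers whose groups have the same level.

Choose a group in which at most $\kappa L$ connectors share a target with another connector of the remaining groups, its own group included. Retain its other connectors, remove the group, and repeat. The retained connectors have pairwise disjoint sets of targets. For each token $e_a-e_{a'}$ in a container, move a retained unmarked connector of that container's group from fold $a$ to fold $a'$. Charge the move to the container and to the connector's targets. The token disappears, and each target receives the opposite token.

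First transfer the tokens of the nonexceptional blocks to level 1. Then, for $k=1,\dots,k^*$, do the following.

1. *Pad.* Put pairs of opposite tokens into empty level-$k$ slots, one pair per slot, until each type of token is equally numerous on all axes. This changes no balance.
2. *Cancel.* Scan the unmarked rows whose $p$ coordinates all lie in level-$k$ slots. If a row is in fold $a$ and all its $p$ slots hold the same token $e_a-e_{a'}$, move it to fold $a'$. Charge the move to these slots and delete the $p$ tokens.
3. *Transfer.* If $k<k^*$, transfer the tokens of the slots still occupied to level $k+1$.

**Step 6 (rows set aside).** Treat the rows set aside as one block on each axis, and split them by applying (3.1) to its pieces. Move at most $3Kd$ of them so that their fold counts differ by at most one.

If any step cannot be carried out, the algorithm returns an arbitrary split whose fold sizes differ by at most one.

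### 3.2. Asymptotic Theory

Throughout, $p$, $K$ and the distribution of a row are fixed as $n\to\infty$. "With high probability" means with probability tending to one.

**Assumption 1.** The rows are iid and satisfy the following conditions.

(a) They have a density $f$ on $\mathbb R^p$ that is bounded away from zero and infinity on compact sets.

(b) There are $C_1\ge1$ and $\alpha\in(0,1]$ such that, for all $j\ne j'$ and all Borel sets with $P(X_{1j}\in A)\le u$ and $P(X_{1j'}\in A')\le u$,
$$P(X_{1j}\in A,\ X_{1j'}\in A')\le C_1u^{1+\alpha}.$$

No moments are assumed. For half-lines, condition (b) is asymptotic tail independence at a polynomial rate, as in Ledford and Tawn (1996). We require it for all rare events. It holds with $\alpha=1$ whenever the pairwise copula densities are bounded. Since $\Delta$ depends only on ranks, predictors supported on intervals may first be mapped onto the line.

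Set
$$\mu=\Big(\frac{\alpha}{200\,p^3KC_1}\Big)^{8/\alpha},$$
and let $f_j$ be the $j$th marginal density. Choose $R$, $h$ and $\Lambda\ge1$ such that

$$\Lambda^{-1}\le f\le\Lambda\ \text{ on }[-R,R]^p,\qquad P\{X_{1j}\notin I_0\text{ or }f_j(X_{1j})>\Lambda\}\le\frac{\mu}{8p}\ \text{ for all }j.\tag{3.2}$$

This is always possible: take $R$ large, $h$ small, and then $\Lambda$ large. Put $T=2^{pK}\Lambda(h\mu)^{-p}$.

**Theorem 1 (Bounded imbalance).** There is an absolute constant $C_0$ with the following property. Suppose that Assumption 1 and (3.2) hold and that $L\ge T^{C_0}$. Then the algorithm runs in randomized polynomial time, and the fold sizes of its output $\hat\chi$ differ by at most one. With high probability,

$$\Delta(\hat\chi)\le C_0K^2p^3(\log L)^2.$$

The proof rests on five lemmas. Lemmas 2–5 are stated under the conditions of Theorem 1, and their conclusions hold with high probability.

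**Lemma 1.** Suppose that each row lies in at most $d/4$ members of $\mathcal F$, and that the label weights are nonnegative and sum to one. A randomized polynomial-time algorithm produces labels satisfying (3.1). Any fixed set of $m$ rows misses the label $u$ with probability at most $\exp(-c_0w_um)$, where $c_0>0$ is absolute.

**Lemma 2.** For $1\le k<k^*$, consider products $A_1\times\dots\times A_p$ in which each factor is a union of at least $M_k/L^2$ level-$k$ cells or of at least $M_{k+1}$ level-$(k+1)$ cells. Every such product contains at least $LM_k$ rows. Every product of $p$ level-$k^*$ cells contains at least $\sqrt n$ rows. In particular, Step 1 succeeds.

**Lemma 3.** Let $\varepsilon=2^{-8pK}(p\Lambda^2)^{-2}$. For every $0\le k<k^*$ and every family of level-$k$ groups with $m\le\varepsilon M_{k+1}$ connectors in total, at most $\kappa m$ of these connectors share a target with another of them.

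**Lemma 4.** Let $\theta=\kappa/(2p)$. For every family of $g\le\mu n/b$ blocks, at most $\theta bg$ rows lie in two or more of its blocks.

**Lemma 5.** Step 2 succeeds.

The next result shows that Assumption 1(b) cannot be removed. Multivariate $t$ distributions satisfy part (a).

**Theorem 2 (Tail dependence).** Let $p\ge3$, and let the rows be iid multivariate $t$ with $\nu>0$ degrees of freedom and a nonsingular scale matrix. For every $K\ge2$ and every finite $D$,

$$\liminf_{n\to\infty}P\Big\{\min_\chi\Delta(\chi)>D\Big\}>0.$$

**Remark.** The distribution need not be known. Since $\Delta$ can be evaluated in polynomial time, one may run the algorithm for all integer values of $R$, $1/h$ and $L$ up to $\log n$ and keep the best split. For large $n$, these runs include a fixed admissible choice. The responses are never used.

## 4. Examples

### 4.1. Gaussian Predictors

**Corollary 1.** Let the rows be iid $N(0,\Sigma)$, where $\Sigma$ is a correlation matrix with smallest eigenvalue at least $\lambda>0$. With suitable tuning, $\Delta(\hat\chi)\le(pK/\lambda)^{C}$ with high probability, where $C$ is absolute.

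*Proof.* For a Gaussian pair with correlation $\rho$, hypercontractivity (Nelson 1973) gives

$$P(X_{1j}\in A,\ X_{1j'}\in A')\le\{P(X_{1j}\in A)\,P(X_{1j'}\in A')\}^{1/(1+|\rho|)}.$$

Since $|\rho|\le1-\lambda$, Assumption 1(b) holds with $C_1=1$ and $\alpha=\lambda/2$. Condition (3.2) holds with

$$h=\frac{\mu}{16p},\qquad R^2=2\log\frac{32p}{\mu},\qquad\log\Lambda=\frac{pR^2}{\lambda}.$$

Hence $\log T$ is at most polynomial in $pK/\lambda$. Take $L$ to be the least multiple of $K$ above $T^{C_0}$. ∎

The designs $\Sigma_{jj'}=\rho^{|j-j'|}$ with $\rho\in\{0,0.3,0.5\}$, used by Teng and Zhang (2022), are covered with $\lambda=1/3$. For each fixed $p$, their five folds can therefore be chosen so that the error in (2.2) stays bounded, uniformly over all thresholds.

### 4.2. Heterogeneous Populations

Finite mixtures of nonsingular Gaussian distributions also satisfy Assumption 1. An event of probability at most $u$ has probability at most $u/\pi_r$ under a component of weight $\pi_r$. Applying the inequality above within each component and summing gives part (b).

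## 5. Conclusion

For a fixed number of predictors satisfying Assumption 1, all segments of a two-way truncated regression can be divided evenly among any fixed number of folds. The division takes polynomial time, and with high probability its error is a bounded number of observations. Any nonsingular Gaussian correlation is allowed, whereas the joint extremes of the multivariate $t$ distribution rule out a fixed bound.

The results are asymptotic. The constants have not been optimized, and the proof requires sample sizes far beyond those of applications. We have not shown that balanced folds improve the selected tuning parameter. It also remains open whether the optimal imbalance for $t$ designs is bounded in probability, and what an efficient algorithm can achieve when $p$ grows with $n$.

## Appendix A: Proofs

The numbers $p$, $K$, $1/\alpha$, $1/\mu$ and $1/\varepsilon$ are each at most an absolute power of $T$. So are the numbers $1/c$ and $1/q$ defined below. For a suitable $C_0$, the constant $L$ therefore exceeds each of the finitely many polynomials in these numbers and $\log L$ that we need. The phrase "since $L$ is large" refers to this fact.

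For a binomial variable $Z$ with mean $m$, we use the bounds $P(Z\le m/2)\le e^{-m/8}$ and $P(Z\ge t)\le(em/t)^t$.

### A.1. Proof of Lemma 1

We use the main theorem of Bansal (2019). Consider an iterated rounding scheme on a unit cube, in which coordinates are frozen when they reach 0 or 1. Suppose that, whenever $r$ coordinates are fractional, the scheme asks to preserve at most $(1-\delta)r$ linear forms. Then the scheme can be carried out in randomized polynomial time from any starting point $x$, with a 0–1 output $Z$ satisfying $EZ=x$ and

$$P\Big\{\sum_iv_i(Z_i-x_i)\ge t\Big\}\le\exp\Big[-\frac{t^2/\beta}{2\{\sum_iv_i^2x_i(1-x_i)+t\max_i|v_i|/3\}}\Big]$$

for all real vectors $v$ and all $t>0$, where $\beta=O(1/\delta)$.

Start from $x_{iu}=w_u$. Preserve $\sum_ux_{iu}=1$ for every row with a fractional coordinate. Such a row has at least two fractional coordinates, so this gives at most $r/2$ forms. Also preserve $\sum_{i\in A}x_{iu}$, for $A\in\mathcal F$, whenever it involves more than $d$ fractional coordinates. Each coordinate occurs in at most $d/4$ such sums, so this gives at most $r/4$ forms. Thus $\delta=1/4$.

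Once a sum is no longer preserved, it changes by at most $d$. This proves (3.1). For the last claim, take $v=-1$ on the $m$ relevant coordinates, $v=0$ elsewhere, and $t=w_um$. ∎

### A.2. Proof of Lemma 2

Each factor has length at least $h/\{2L^2(k+2)^2\}$, and $n\ge2^{k-1}L^{2p+2}M_k$. The expected number of rows in a product is therefore at least $cL^2M_k$, where

$$c=\Lambda^{-1}\min_{k\ge1}2^{k-1}\Big\{\frac h{2(k+2)^2}\Big\}^p\ge\frac1{8\Lambda}\Big(\frac h{3p^2}\Big)^p.$$

Since $L$ is large, $cL^2\ge2L$. There are at most $2^{3pM_k}$ products at level $k$. The failure probability at that level is thus at most $2^{3pM_k}e^{-LM_k/4}\le e^{-M_k}$, and these bounds sum to $o(1)$.

At level $k^*=O(\log n)$, there are at most $(4\log n)^p$ products of cells. Each has probability at least $(\log n)^{-O(1)}$, so all contain at least $\sqrt n$ rows with high probability.

If Step 1 failed at level $k$ on some axis, then $M_k$ cells would each have fewer than $L$ connectors. The product of their union with the level-$(k+1)$ slots on the other axes would contain fewer than $LM_k$ rows, a contradiction. ∎

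### A.3. Proof of Lemma 3

Fix $k$ and write $M=M_{k+1}$. The level-$(k+1)$ slots are determined by the rows in $(0,h/(k+1)]^p$, and no level-$k$ connector lies in this cube. Condition on those rows. Then condition on all other rows that are not level-$k$ connectors, and on the axis $j$ and the value $X_{ij}$ of each level-$k$ connector.

This information determines the level-$k$ groups. For $k=0$, note that all unrevealed coordinates lie in $(0,h]$, so the ranks of values in $I_0$ are known.

The unrevealed coordinates are conditionally independent across connectors. For each connector, their density is proportional to $f$ on the product of the unions of slots. The slots have equal lengths, so any given slot is a target with probability at most $\Lambda^2/M$.

Fix $g$ groups, and put $m=gL$ and $x=m/M\le\varepsilon$. Reveal their connectors one at a time. Call a connector a *repeat* if one of its targets has appeared before. Given the past, this has probability at most $p\Lambda^2x$.

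A connector that shares a target is either a repeat or the first visitor to a target of a repeat. So the number of such connectors is at most $p$ times the number of repeats. The probability that it exceeds $\kappa m$ is at most

$$2^m(p\Lambda^2x)^{\kappa m/p}\le x^{\kappa m/(2p)},$$

by the definition of $\varepsilon$.

There are at most $2pM$ groups at level $k$, including when $k=0$. Hence there are at most $(2epL/x)^g$ families of size $g$. Since $L$ is large and $x\le1/2$,

$$\big(2epL\,x^{\kappa L/(2p)-1}\big)^g\le x^g\le\frac{gL}{M}\,2^{1-g}.$$

Summing over $g$ gives at most $4L/M$. Summing over the levels gives at most $8L/M_{k^*}\to0$. ∎

### A.4. Proof of Lemma 4

Transform each axis by its marginal distribution function. Put $N=n/b$, $x=g/N\le\mu$ and $y=x^{1-\alpha/4}$. The definition of $\mu$ gives

$$x^{-\alpha/4}\ge8\log(1/x)\ge2,\qquad 9ep^2C_1x^{\alpha/4}\le\theta.\tag{A.1}$$

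Associate with the $l$th block on an axis the interval $(U_{((l-1)b)},U_{(lb)}]$ between uniform order statistics, where $U_{(0)}=0$. Uniform spacings are exchangeable, so the total length of $g$ specified intervals has the law of $U_{(gb)}$. Since $ny=gbx^{-\alpha/4}$, (A.1) gives

$$P(U_{(gb)}>y)\le e^{-ny/8}\le x^{bg}.$$

Thus, except with probability $p(e/x)^gx^{bg}$, any $g$ or fewer blocks on one axis have total length at most $y$. Round their endpoints outward to multiples of $1/N$. The result is a union of at most $g$ grid intervals, of total length at most $y+2x\le3y$.

Such a union is determined by at most $2g$ grid points. There are therefore at most $(e/x)^{2pg}$ ways to choose one union on each axis. For a fixed choice, Assumption 1(b) bounds the probability that a row has two coordinates in the chosen sets by

$$p^2C_1(3y)^{1+\alpha}\le9p^2C_1x^{1+\alpha/2}.$$

By (A.1), the probability that at least $\theta bg$ rows do so is at most $x^{\alpha\theta bg/4}$.

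Since $L$ is large, the total failure probability for this $g$ is at most

$$p(e/x)^gx^{bg}+(e/x)^{2pg}x^{\alpha\theta bg/4}\le x^g\le\frac gN\,2^{1-g}.$$

The sum over $g$ is at most $4/N\to0$. ∎

### A.5. Proof of Lemma 5

Fix an axis $j$. Call row $i$ *regular* if $X_{ij}\in I_0$ and $f_j(X_{ij})\le\Lambda$. Condition on the rows in $(0,h]^p$, which determine the level-1 slots, and on all $j$th coordinates.

The level-1 slots have total length $h/4$ on each axis. So the regular rows are independently level-0 connectors on axis $j$, each with probability at least

$$q=\Lambda^{-2}(h/4)^{p-1}.$$

By (3.2) and the law of large numbers, at most $\{\mu/(4p)+o_P(1)\}N$ blocks on this axis have fewer than $b/2$ regular rows. Since $L$ is large, $L\le qb/4$. Each of the other blocks therefore lacks a group with probability at most $e^{-qb/16}\le\mu/(8p)$, independently of the rest. Summing over the axes, the initial size $g_0$ of $\mathcal E$ is at most $\mu N/2$ with high probability.

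If $g_0=0$, there is nothing more to prove. Otherwise, suppose that Step 2 adds $g_0$ further blocks. Each has more than $\kappa b$ rows in earlier members of $\mathcal E$, and any row is counted at most $p$ times. Among these $2g_0\le\mu N$ blocks, more than $\kappa bg_0/p=\theta b(2g_0)$ rows would then lie in at least two blocks. This contradicts Lemma 4, so the final family has at most $\mu N$ blocks.

In any subfamily of $g\ge1$ blocks, Lemma 4 allows at most $p\theta bg\le\kappa bg$ incidences between blocks and shared rows. Some block therefore has at most $\kappa b$ shared rows, and the removal in Step 2 can always continue. ∎

### A.6. Proof of Theorem 1

Fix data satisfying Lemmas 2–5. Since $L$ is large, $\zeta\le1/8$. By Lemma 1, the probability that some product in Lemma 2 contains no unmarked row of some fold is at most

$$K\sum_{k<k^*}2^{3pM_k}e^{-c_0LM_k/(2K)}+K(4\log n)^pe^{-c_0\sqrt n/(2K)}=o(1).$$

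Assume from now on that

$$\text{every product in Lemma 2 contains an unmarked row of every fold of }\chi_0.\tag{A.2}$$

The rest of the argument is deterministic.

*Step 4 succeeds.* By (3.1), each entry of the initial balance of a block $B$ is at most $2d$ in absolute value. Charges to $B$ from the clearing of other blocks come only from marked rows in $Q_B$. There are at most $\zeta\kappa b+Kd=9Kd/4$ such rows. So when an exceptional block $B$ is reached, each entry of its balance is at most $2d+9Kd/4$.

The rows of $B\setminus Q_B$ have not yet moved. By (3.1), applied to $B$ and $Q_B$, the number of them that are marked and in a given fold is at least

$$(1-\kappa)\frac{\zeta b}K-2d\ \ge\ \frac{35}8Kd-2d\ \ge\ \frac94Kd+2d.$$

The balance can therefore be made zero. These rows lie in no earlier exceptional block, so earlier balances remain zero.

After Step 4, each nonexceptional block has a balance that is a sum of at most $2Kd+2(9Kd/4)\le7Kd$ tokens.

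*Transfers succeed.* Consider a transfer to level $k+1$ whose groups contain at most $\varepsilon M_{k+1}$ connectors and whose containers hold at most $7Kd$ tokens each. Lemma 3 applies to every subfamily of these groups. By averaging, a removable group always exists.

By (3.1), and since $L$ is large, the number of retained unmarked connectors of each fold in each group is at least

$$(1-\zeta)L/K-d-\kappa L\ge7Kd.$$

All tokens can thus be transferred. Afterward each level-$(k+1)$ slot holds at most one token, and there are at most $p\varepsilon M_{k+1}\le M_{k+1}/2$ tokens over all axes.

The first transfer meets these conditions, because its groups contain at most $pnL/b\le2pM_1/L\le\varepsilon M_1$ connectors.

*Each level succeeds.* Suppose that the transfer to level $k$ has been completed. All balances outside level $k$ are then zero. By (F1) and the linear independence of the vectors $e_a-e_K$, the number of tokens $e_a-e_K$ minus the number of tokens $e_K-e_a$ is the same on every axis.

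For each $a<K$, add opposite pairs until the first of these counts reaches its maximum over the axes. This takes at most $M_k/2$ pairs on any axis, and each axis has at least $M_k/2$ empty slots. So padding succeeds. Cancellation preserves the equality of the counts.

Let $k<k^*$, and suppose that at least $M_k/L^2$ tokens $e_a-e_{a'}$ remain on each axis after the scan. They occupy distinct slots. By (A.2), the product of the unions of these slots contains an unmarked row that started in fold $a$. This row is not a connector, so it had not moved before it was scanned.

Tokens are only deleted during the scan, so all $p$ slots of this row held $e_a-e_{a'}$ at that time. A slot holds at most one token whose positive entry is in position $a$. Those $p$ tokens would therefore have been deleted, a contradiction.

Hence fewer than $2KpM_k/L^2$ slots remain occupied, each by at most two tokens. Their groups contain at most $4KpM_{k+1}/L\le\varepsilon M_{k+1}$ connectors, so the next transfer succeeds.

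At level $k^*$, the same argument applies to products of single cells and shows that no token remains. All balances are now zero. By (F1), the folds have equal sizes before Step 6.

*The imbalance.* Any run of consecutive ranks within a block is a disjoint union of at most $2s$ pieces. By (3.1), its imbalance under $\chi_0$ is at most $4sd$.

An exceptional block is charged only by its marked rows, hence at most $5K^2d+Kd$ times. Any other block is charged at most $9Kd/4+7Kd$ times. Both numbers are at most $6K^2d$. A slot is charged at most twice, since it either receives and loses one token or loses one padding pair.

By (F2), the imbalance before Step 6 is at most $8sd+12K^2d+4$. Step 6 adds at most $4sd+3Kd$. Since $s=O(p\log L)$ and $d=O(p^2\log L)$, the stated bound follows.

Apart from the calls to Lemma 1, the algorithm only sorts, counts and performs polynomially many scans. It therefore runs in randomized polynomial time. ∎

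### A.7. Proof of Theorem 2

Newman, Neiman, and Nikolov (2012) construct, for every $r$, three orderings of $3^r$ objects such that every assignment of signs has a prefix sum of absolute value at least $r/3$.

The hereditary $K$-color discrepancy of a set system is the largest optimal $K$-fold imbalance among its restrictions to subsets of the objects. Doerr (2004) proves that it is at least $c_K$ times the hereditary two-color discrepancy, where $c_K>0$ depends only on $K$. A restriction of an ordering is again an ordering. Hence there exist $m$ and three orderings of $\{1,\dots,m\}$ for which every split into $K$ folds has imbalance greater than $D$ on some prefix.

Let $r_j(u)$ be the position of $u$ in the $j$th ordering. Define the disjoint boxes

$$A_u=\prod_{j=1}^3\big(m+1-r_j(u),\ m+2-r_j(u)\big)\subset(1,\infty)^3,\qquad u=1,\dots,m.$$

We may take the location to be zero. The vector $V$ of the first three predictors has density proportional to $(1+v'\Gamma^{-1}v/\nu)^{-(\nu+3)/2}$, with $\Gamma$ positive definite. Put $t_n=n^{1/\nu}$. A change of variables shows that $nP(V\in t_nA_u)$ has a positive limit for each $u$. The marginal $t$ tails show that $nP(\max_jV_j>t_n)$ is bounded.

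Consider the event that each box $t_nA_u$ contains one row and that the first three coordinates of every other row are at most $t_n$. Its probability is

$$\frac{n!}{(n-m)!}\ \prod_{u=1}^mP(V\in t_nA_u)\ \Big\{P\big(\max_jV_j\le t_n\big)\Big\}^{n-m},$$

which is bounded away from zero for large $n$. On this event, every prefix of the $j$th ordering corresponds to a segment $\{i:X_{ij}>c\}$. Every split then has imbalance greater than $D$. ∎

## References

Bansal, N. (2019), "On a Generalization of Iterated and Randomized Rounding," in *Proceedings of the 51st ACM Symposium on Theory of Computing*.

Bansal, N., Jiang, H., Singla, S., and Sinha, M. (2020), "Online Vector Balancing and Geometric Discrepancy," in *Proceedings of the 52nd ACM Symposium on Theory of Computing*.

Bansal, N., and Nikolov, A. (2026), "Discrepancy Theory: An Algorithmic and Geometric Perspective," arXiv:2608.00140.

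Barber, B., Glock, S., Kühn, D., Lo, A., Montgomery, R., and Osthus, D. (2020), "Minimalist Designs," *Random Structures & Algorithms*, 57, 47–63.

Bohus, G. (1990), "On the Discrepancy of 3 Permutations," *Random Structures & Algorithms*, 1, 215–220.

Doerr, B. (2004), "The Hereditary Discrepancy Is Nearly Independent of the Number of Colors," *Proceedings of the American Mathematical Society*, 132, 1905–1912.

Franks, C. (2018), "A Simplified Disproof of Beck's Three Permutations Conjecture and an Application to Root-Mean-Squared Discrepancy," arXiv:1811.01102.

Harshaw, C., Sävje, F., Spielman, D. A., and Zhang, P. (2024), "Balancing Covariates in Randomized Experiments with the Gram–Schmidt Walk Design," *Journal of the American Statistical Association*, 119, 2934–2946.

Joseph, V. R., and Vakayil, A. (2022), "SPlit: An Optimal Method for Data Splitting," *Technometrics*, 64, 166–176.

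Ledford, A. W., and Tawn, J. A. (1996), "Statistics for Near Independence in Multivariate Extreme Values," *Biometrika*, 83, 169–187.

Morgan, K. L., and Rubin, D. B. (2012), "Rerandomization to Improve Covariate Balance in Experiments," *The Annals of Statistics*, 40, 1263–1282.

Nelson, E. (1973), "The Free Markoff Field," *Journal of Functional Analysis*, 12, 211–227.

Newman, A., Neiman, O., and Nikolov, A. (2012), "Beck's Three Permutations Conjecture: A Counterexample and Some Consequences," in *53rd IEEE Symposium on Foundations of Computer Science*, 253–262.

Rödl, V., Ruciński, A., and Szemerédi, E. (2006), "A Dirac-Type Theorem for 3-Uniform Hypergraphs," *Combinatorics, Probability and Computing*, 15, 229–251.

Sipser, M., and Spielman, D. A. (1996), "Expander Codes," *IEEE Transactions on Information Theory*, 42, 1710–1722.

Spencer, J. (1987), *Ten Lectures on the Probabilistic Method*, Philadelphia: SIAM.

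Spencer, J., Srinivasan, A., and Tetali, P. (2001), "The Discrepancy of Permutation Families," manuscript.

Spielman, D. A. (1996), "Linear-Time Encodable and Decodable Error-Correcting Codes," *IEEE Transactions on Information Theory*, 42, 1723–1731.

Teng, H. Y., and Zhang, Z. (2022), "Two-Way Truncated Linear Regression Models with Extremely Thresholding Penalization," *Journal of the American Statistical Association*, DOI: 10.1080/01621459.2022.2147074.
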